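\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Qcsp}{QCSP}
\DeclareMathOperator{\diam}{diam}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\Dist}{\mathrm{Dist}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cl}{\langle\Gamma\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A Trichotomy for Metric Temporal QCSPs over the Integers]{A Trichotomy for Metric Temporal Quantified Constraint Satisfaction Problems over the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A discrete temporal language is a finite set of relations that are first-order
definable in the ordered integers. We call it \emph{metric} if it primitively positively
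defines the successor relation, or both $|x-y|=1$ and $|x-y|=2$.

We prove that the Quantified Constraint Satisfaction Problem (QCSP) of every metric
language is in P, NP-complete or PSPACE-complete. We give five classes of languages, with
decidable membership, such that the QCSP of a metric language is no harder than its CSP if the
language belongs to one of them, and is PSPACE-complete otherwise. If instances may
contain terms $x+c$ with $c$ in binary, the same five classes give this dichotomy for all
discrete temporal languages. Without such terms, a non-metric language can have a
coNP-complete QCSP.
\end{abstract}

\maketitle

\section{Introduction}

Constraint satisfaction makes it possible to settle the complexity of infinitely many problems
with one theorem. For a relational structure $\Gamma$, the problem $\Csp(\Gamma)$ asks whether a
given conjunction of atomic formulas is satisfiable in $\Gamma$. In $\Qcsp(\Gamma)$ the
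conjunction is preceded by existential and universal quantifiers, so that some of the values
are chosen by an adversary. The basic question is for which $\Gamma$ the adversary makes the problem
harder, and by how much. Over finite domains the answer is intricate: besides P, NP and
PSPACE, one meets the classes coNP, DP and $\Theta_2^P$~\cite{ZM22}.

For constraints on points of time, the CSP has been classified both over the dense order
$(\Q;<)$, by Bodirsky and K\'ara~\cite{BK10}, and over the discrete order $(\Z;<)$, by
Bodirsky, Martin and Mottet~\cite{BMM18}; see also~\cite{BDMMP16,Pie26}. Work on the
QCSP has concentrated on dense time. The following classifications are the closest to ours.
\begin{enumerate}
\item The QCSP of an equality language is in LOGSPACE, NP-complete or
PSPACE-complete~\cite{BC10,ZMW23}.
\item The exact complexity is known for the languages definable from $\leq$ by conjunction and
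disjunction~\cite{CW08}.
\item Wrona~\cite{Wro21} proved that a dually-closed language has a tractable QCSP if it is
Guarded Ord-Horn in the sense of~\cite{CW12}, and an NP-hard or coNP-hard one otherwise.
\item The QCSP of an Ord-Horn language is in P or coNP-hard~\cite{RSW24}.
\end{enumerate}
None of these languages can say how much time passes between two events. Over $(\Z;<)$ this is
possible: the definable relations are the Boolean combinations of bounds $x\leq y+c$, that is,
the relations of integer difference logic. We know of no earlier classification of QCSPs
in this setting. Since $(\Z;<)$ is not $\omega$-categorical, the correspondence between
definability and polymorphisms on which~\cite{Wro21} rests is not available.

We call a language over $(\Z;<)$ \emph{metric} if it primitively positively defines the
successor relation $\suc$, or both $|x-y|=1$ and $|x-y|=2$. These are the languages
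specific to discrete time: by~\cite{BMM18}, a discrete temporal CSP that is neither a
finite-domain CSP nor a CSP over $(\Q;<)$ is the CSP of a metric language.

Our main result, Theorem~\ref{thm:main}, determines the complexity of the QCSP for every metric
language $\Gamma$. If $\Gamma$ is \emph{min-closed}, \emph{max-closed}, \emph{positive},
\emph{guarded} or \emph{guarded Horn} (Definition~\ref{def:classes}), then $\Qcsp(\Gamma)$
is in NP and is polynomial-time equivalent to $\Csp(\Gamma)$. Otherwise it is PSPACE-complete.
In particular, it is always in P, NP-complete or PSPACE-complete. Membership in the five classes
is decidable. If instances may contain terms $x+c$ with $c$ in binary, as is usual in difference logic,
the same classes separate the two cases for all languages, metric or not
(Theorem~\ref{thm:binary}).

Two examples, both with $\suc$ in the language, show where the border runs. The relation
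$x=y\rightarrow y=z$ gives a PSPACE-complete problem, but
\[
x\neq y+1\ \wedge\ (x=y\rightarrow y=z)
\]
is guarded Horn and gives a problem in P. The language with $|x-y|=1$ and $x\geq y$ is
guarded, so its QCSP is in NP. If $x\geq y$ is replaced by $x\geq y\vee x\geq z$, which is tractable
on its own, the problem becomes PSPACE-complete.

The reduction to metric languages in~\cite{BMM18} preserves the CSP but not the QCSP, and we
do not classify the QCSPs of non-metric languages without terms. Proposition~\ref{prop:conp}
shows that a fourth complexity, coNP-completeness, occurs among them.

\subsection{Outline.}
Section~\ref{sect:prelim} fixes the notation and defines the five classes.
Section~\ref{sect:partial} states the two earlier classifications that we use.
The algorithms are in Section~\ref{sect:five}. Section~\ref{sect:succ} shows that all other
languages with the successor relation are hard, and Section~\ref{sect:minus} treats the
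remaining metric languages. Section~\ref{sect:class} assembles the classification.

\section{Preliminaries}
\label{sect:prelim}

\subsection{Formulas and definability.}
A \emph{primitive positive (pp-)formula} is built from atomic formulas, including equalities,
by conjunction and existential quantification. We write $\cl$ for the set of relations that are
pp-definable in $\Gamma$. The coordinates of a relation are named by variables, and $r(x)$ is the
value of the tuple $r$ at $x$. The \emph{fibre} of a relation $R(\bar x,y)$ over $\bar a$ is
the set $\{b\mid R(\bar a,b)\}$.

\subsection{Discrete temporal languages.}
A \emph{discrete temporal language}, from now on just a \emph{language}, is a finite set of
relations that are first-order definable in $(\Z;<)$. By quantifier elimination, every such
relation $R$ is a Boolean combination of \emph{bounds} $x\leq y+c$ with $c\in\Z$. In particular,
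$R$ is invariant under translations. An \emph{equation} is a formula $x=y+c$, and a \emph{flat}
is a nonempty relation defined by a conjunction of equations. We write $\suc$ for $y=x+1$ and
$\Dist_k$ for $|x-y|=k$. Thus $\Gamma$ is \emph{metric} if $\suc\in\cl$ or
$\Dist_1,\Dist_2\in\cl$.

A number $q\geq1$ is a \emph{width} of $R$ if $R$ has a quantifier-free definition with $|c|\leq q$
in all bounds. Once a width is fixed, we sort the entries of a tuple and cut at every gap longer
than $q$. The resulting sets of variables are the \emph{clusters} of the tuple. A tuple is
\emph{spread} if its clusters are singletons. We use the next fact throughout.

\begin{observation}
\label{obs:gaps}
Membership of a tuple in $R$ does not change if the gaps between its clusters are given
other lengths greater than $q$.
\end{observation}

We identify a binary relation with its set of differences $y-x$. This set is finite,
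cofinite or \emph{one-sided}, that is, bounded in one direction and containing all integers far
enough in the other. The sets in $\cl$ are closed under intersections, sums and $S\mapsto -S$.
If $\suc\in\cl$, then pp-definitions may use terms $x+c$, and these sets are also closed
under translations.

Let $r$ be a tuple and $X$ a nonempty proper subset of its variables. To \emph{slide} $X$ by $c$
is to add $c$ to the entries in $X$. The integers $c$ for which the resulting tuple lies in
$R$ form a \emph{sliding set} of $R$. If $R,\suc\in\cl$, then all sliding sets and all fibres of
$R$ are in $\cl$, because the differences inside $X$ and those outside $X$ can be fixed by equations.

\subsection{QCSPs.}
An instance of $\Qcsp(\Gamma)$ is a sentence $\Phi=Q_1x_1\cdots Q_nx_n\,\varphi$, where
$\varphi$ is a conjunction of atomic formulas, called \emph{constraints}. It is true if and only
if the existential player (EP) can satisfy $\varphi$ against the universal player (UP) when the
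values are chosen in the order of the prefix. The words \emph{earlier} and \emph{later} refer
to this order. In $\Csp(\Gamma)$ all quantifiers are existential. If $\Delta\subseteq\cl$ is
finite, both problems for $\Delta$ reduce to the corresponding problems for $\Gamma$.

In $\Qcsp^+(\Gamma)$ and $\Csp^+(\Gamma)$, the arguments of constraints may be terms $x+c$ with
$c$ in binary. The problem $\Csp^+(\Gamma)$ is in NP. The problem $\Qcsp^+(\Gamma)$ is in
PSPACE, because the first-order theory of $(\Z;<)$ is~\cite{FR79}, and $x=y+c$ has a first-order
definition of length polynomial in the length of $c$. Equivalence of problems refers to polynomial-time Turing
reductions, and hardness to many-one reductions.

\subsection{The five classes.}
A \emph{minor} of $R$ is a relation obtained by substituting terms $x+c$ for the variables of
$R$; several of these terms may contain the same variable. A relation is \emph{reduced} if it
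is nonempty and entails no equation between two distinct variables.

\begin{definition}
\label{def:classes}
A relation $R$ is
\begin{enumerate}
\item \emph{min-closed} if it is closed under the componentwise minimum;
\item \emph{max-closed} if it is closed under the componentwise maximum;
\item \emph{positive} if it is a finite union of flats;
\item \emph{guarded} if it is defined by a conjunction of bounds and of clauses
\[
x_1\neq y_1+c_1\ \vee\ \cdots\ \vee\ x_m\neq y_m+c_m
\]
such that, for every literal $x_i\neq y_i+c_i$, the conjunction contains a bound of the form
$x_i\leq y_i+c$ or $y_i\leq x_i+c$;
\item \emph{guarded Horn} if every reduced minor $R'$ of $R$ satisfies:
\begin{itemize}
\item[(H1)] $R'$ contains all spread tuples;
\item[(H2)] if $y-x$ takes every integer value on $R'$, then for every $c$ the substitution of
$x+c$ for $y$ in $R'$ gives a reduced relation.
\end{itemize}
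\end{enumerate}
A language belongs to one of these classes if all its relations do.
\end{definition}

Each class contains $\suc$ and equality. The two notions of a guard are modelled on the Guarded
Ord-Horn formulas of Chen and Wrona~\cite{CW12}, where a literal $x\neq y$ is guarded by $x\leq y$.
In (H2), any restriction on $y-x$ acts as a guard, even a single excluded value.

\section{Partial Classifications}
\label{sect:partial}

\subsection{Equality Languages}
We need one case of the classification of equality languages. It holds over every infinite domain.

\begin{theorem}[Zhuk, Martin and Wrona~\cite{ZMW23}]
\label{thm:ZMW}
The QCSP of the relation $I$ defined by $x=y\rightarrow y=z$ is PSPACE-complete.
\end{theorem}

\subsection{Discrete Temporal CSPs}

\begin{theorem}[Bodirsky, Martin and Mottet~\cite{BMM18}]
\label{thm:BMM}
For every language $\Gamma$, the problem $\Csp(\Gamma)$ is in P or NP-complete, unless it is the CSP of a
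finite structure. It is in P if $\Gamma$ is min-closed or max-closed.
\end{theorem}

The exception does not arise if $\suc\in\cl$, since a finite digraph with arbitrarily long walks
has a cycle. We use Theorem~\ref{thm:BMM} only to decide between P and NP-completeness after
the universal quantifiers have been removed.

\section{Languages in the Five Classes}
\label{sect:five}

In this section $\suc\in\cl$, and $\Phi$ is an instance with $n$ variables and quantifier-free
part $\varphi$. We fix quantifier-free definitions of the relations of $\Gamma$, in the form of
Definition~\ref{def:classes} if $\Gamma$ is positive or guarded. Let $w\geq 1$ bound the absolute
values of the constants that occur when these definitions are substituted into $\varphi$. Our
queries to the CSP use only constants of size $O(nw)$, so the propositions below hold both for
$\Qcsp$ and $\Csp$ and for $\Qcsp^+$ and $\Csp^+$.

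We begin with min-closed languages. As over dense time~\cite{BCW14}, the moves of the UP that
matter are the extreme ones.

\begin{proposition}
\label{prop:min}
If $\Gamma$ is min-closed or max-closed, then $\Qcsp(\Gamma)$ is in NP and reduces to
$\Csp(\Gamma\cup\{\leq\})$.
\end{proposition}

\begin{proof}
By symmetry, let $\Gamma$ be min-closed. For a variable $x$, let $F_x$ consist of the universal
variables later than $x$ and, if $x$ is universal, also of all variables earlier than $x$. We
claim that $\Phi$ is true if and only if, for every $x$, the formula
\[
\varphi\ \wedge\ \bigwedge_{y\in F_x} y>x+nw
\]
has a solution $r_x$. This proves the proposition.

If $\Phi$ is true, we obtain $r_x$ from a play in which the UP puts the universal variables
after $x$ far above $x$ and, if $x$ is universal, puts $x$ far below all earlier values.

Conversely, let $L_x$ be the union of the cluster of $x$ in $r_x$ and of all lower clusters.
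It is disjoint from $F_x$. When the game reaches $x$, the EP chooses an integer $\lambda_x$. If
$x$ is universal, she makes $r_x(x)+\lambda_x$ equal to the value played by the UP. If $x$ is
existential, she takes $\lambda_x$ so large that $r_x(y)+\lambda_x$ exceeds the value of $y$ for
every earlier $y$. She then plays the least of the numbers $r_z(x)+\lambda_z$ such that $z$ is
not later than $x$ and $x\in L_z$. The final assignment $s$ satisfies
\[
s(y)=\min\{r_x(y)+\lambda_x\mid y\in L_x\}.
\]
Indeed, a universal $y$ lies in $L_x$ for no earlier $x$; no $y$ lies in $L_x$ for a later
universal $x$; and later existential variables contribute only larger terms. By
Observation~\ref{obs:gaps}, $r_x+\lambda_x$ remains a solution of $\varphi$ when the variables
outside $L_x$ are raised by any common amount. Hence $s$ is the minimum of $n$ solutions, and so
it is a solution.
\end{proof}

\begin{proposition}
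\label{prop:guarded}
If $\Gamma$ is guarded, then $\Qcsp(\Gamma)$ is in NP and reduces to $\Csp(\Gamma)$.
\end{proposition}

\begin{proof}
Let $\preceq$ be the least preorder on the variables such that $x\preceq y$ for every bound
$x\leq y+c$ in $\varphi$. If $\varphi$ is unsatisfiable, then $\Phi$ is false. It is also false if a
universal variable is comparable with an earlier variable, because then $\varphi$ entails a bound that
the UP can violate. We show that otherwise $\Phi$ is true.

Let $r$ be a solution of $\varphi$, and let $K>w+\max r-\min r$. Each equivalence class $X$ of
$\preceq$ will receive the values of $r$ increased by a number $\lambda_X$, fixed when the first
variable of $X$ is played. All other variables of $X$ are existential. After $j$ classes have been
fixed, the EP maintains $\lambda_Y-\lambda_X\geq 2^{n-j}K$ for all fixed classes $X\prec Y$.
A class whose first variable is universal is incomparable with all classes fixed before it, so the
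UP cannot break this invariant. For any other class, the invariant leaves the EP enough room between the
fixed classes below it and those above it.

In the end all bounds hold. Every clause has a literal that is true in $r$, and its two
variables are comparable. If they are in one class, their difference is the same as in $r$. If not, it
exceeds $w$ in absolute value. In both cases the literal is true.
\end{proof}

\begin{proposition}
\label{prop:horn}
If $\Gamma$ is guarded Horn, then $\Qcsp(\Gamma)$ is in P.
\end{proposition}

\begin{proof}
We regard each constraint as a minor on its distinct variables, with constants stored in binary.
If a constraint is empty, we reject. If it entails $y=x+c$ with $y$ later than $x$, we reject
when $y$ is universal, and otherwise substitute $x+c$ for $y$ everywhere. After at most $n$ such
steps all constraints are reduced. We accept if and only if every constraint, taken alone under the
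prefix, is a true sentence. Each test involves a bounded number of variables and bounds, and each
substitution lengthens the constants by $O(1)$ bits. The running time is therefore polynomial, and
rejection is clearly correct.

Suppose that we accept. Let $k$ and $q$ bound the arities and widths of the final constraints.
The EP puts every existential variable at distance more than $kq$ from all earlier values. Let
$s$ be the resulting tuple on the variables of a constraint $R$. In every cluster of $s$, all
variables except the earliest are universal.

For each such variable $u$ in turn, substitute
$t+s(u)-s(t)$ for $u$, where $t$ is the earliest variable of its cluster. The constraint remains
true under the prefix, since the substitution only fixes a move of the UP. In particular, just before
the substitution $u-t$ takes every integer value, so by (H2) the constraint remains reduced.
The last minor has one variable for each cluster of $s$ and, by (H1), contains all spread tuples.
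By Observation~\ref{obs:gaps}, $s\in R$.
\end{proof}

For positive languages we need a source of NP-hardness. Encoding colourings by distances is
a standard device~\cite{BDMMP16,BMM18}.

\begin{observation}
\label{obs:col}
If $\Dist_k,\Dist_{3k}\in\langle\Delta\rangle$ for a language $\Delta$ and some $k\geq1$, then
$\Csp(\Delta)$ is NP-hard.
\end{observation}

\begin{proof}
The sum of the two sets is $\{\pm2k,\pm4k\}$. A $3$-colourable graph maps to this relation with
the values $0,2k,4k$. Conversely, $x\mapsto\lfloor x/2k\rfloor\bmod 3$ is a $3$-colouring of
the relation.
\end{proof}

If $\Gamma$ is positive, then so is every relation of $\cl$. Hence every set in $\cl$ is finite or
equal to $\Z$, and a tuple stays in such a relation when one of its clusters slides by any
amount.

\begin{lemma}
\label{lem:nonuniform}
Let $\Gamma$ be positive. If some relation of $\cl$ has both a fibre equal to $\Z$ and a
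nonempty finite fibre, then $\Csp(\Gamma)$ is NP-hard.
\end{lemma}

\begin{proof}
\textit{(Part One)} Take such a relation $R(x_1,\dots,x_m,y)$ with $m$ least. Translation
invariance gives $m\geq2$; we show that $m=2$. Let the fibre over $\bar a$ be $\Z$, and let the
fibre over $\bar b$ be nonempty and finite. No two tuples with these properties agree on a difference
$x_i-x_j$ with $i\neq j$, since otherwise a substitution would lower $m$.

Suppose that $m\geq3$. By minimality, the fibre of $\exists x_m R$ over $(b_1,\dots,b_{m-1})$ is $\Z$.
Take a tuple of $R$ that begins with these values and has $y$ very far from them. If $\{y\}$
were a cluster, we would have a fibre $\Z$ over a tuple agreeing with $\bar b$ on $x_1-x_2$. So
$\{x_m,y\}$ is a cluster. Slide it until $x_m-x_1=a_m-a_1$. The first $m$ entries now have a
nonempty fibre, agree with $\bar a$ on $x_m-x_1$, and agree with $\bar b$ on $x_1-x_2$. This is
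impossible whether the fibre is finite or not.

\textit{(Part Two)} We find a relation $T(t,y,z)\in\cl$ that has no spread tuple and contains a
flat $t=y+c$ and a flat $t=z+c'$. Write $R=R(t,x,y)$. Let $P$ be the set of differences $x-t$
with a nonempty fibre, and $G\subsetneq P$ the set of those with fibre $\Z$. Since $R\neq\Z^3$,
it has no spread tuple, and so $G$ is finite.

If $P=\Z$, then $R$ contains a flat $x=t+c$ with $c\in G$. By taking $x$ far from $t$, we see that it
also contains a flat $y=t+c'$ or $y=x+c'$. So $R$ itself serves as $T$ after renaming
its variables.

Now let $P$ be finite. We may assume that some $b\in P$ lies outside $[\min G,\max G]$. Indeed,
otherwise take $a=\max P\in G$ and $b\in P\setminus G$, and add to $R$ the constraint
$x-t\in a+b-P$. This keeps $a$ and $b$ in $P$ and makes $b$ its least element. After
exchanging $t$ and $x$ if necessary, we have $b>a$, where now $a=\max G$. Put
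\[
T(t,y,z)=\exists x\,\bigl(R(t,x,y)\wedge R(x,t+a+b,z)\bigr).
\]
The differences $x-t$ and $t+a+b-x$ lie in $P$ and have sum $a+b>2a$. They are therefore not both
in $G$, and $y$ or $z$ is at bounded distance from $t$. The choices $x=t+b$ and $x=t+a$ give
the two flats.

\textit{(Part Three)} Let $A$ be the set of all $c$ such that $T$ contains the flat $t=y+c$, and
let $B$ be the corresponding set for $z$. Both are finite and nonempty. For large $k$, the values
of $t-y$ satisfying $T(t,y,y+k)$ form the set $A\cup(k+B)$. Hence, for all large $k$, both
\[
(A-\min A)\cup(k+B-\min B)\quad\text{and}\quad(A-\max A)\cup(k+B-\max B)
\]
are in $\cl$, and so is their intersection $\{0,k\}$. By translating we get $\Dist_k\in\cl$ for all
large $k$, and Observation~\ref{obs:col} applies.
\end{proof}

The first half of the next proof follows the argument for positive equality languages~\cite{BC10}.

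\begin{proposition}
\label{prop:pos}
If $\Gamma$ is positive, then $\Qcsp(\Gamma)$ is in NP and reduces to $\Csp(\Gamma)$.
\end{proposition}

\begin{proof}
The sentence $\Phi$ is true if and only if one flat can be chosen from the definition of each
constraint so that the chosen equations are consistent and connect no universal variable to an earlier
variable. Given such a choice, the EP simply follows the equations. Conversely, such a choice can be read off
a play in which the UP keeps each of his values more than $nw$ away from all earlier ones. So
$\Qcsp(\Gamma)$ is in NP, and we are done if Lemma~\ref{lem:nonuniform} applies.

Suppose that it does not. Let $\varphi_j$ be the projection of $\varphi$ to $x_1,\dots,x_j$.
If $\Phi$ is true, then $\varphi$ is satisfiable and, for each universal $x_j$, some fibre of
$\varphi_j$ is $\Z$. Under these two conditions, all nonempty fibres of these $\varphi_j$ are $\Z$,
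and the EP wins by keeping the partial assignment extendable to a solution. So the conditions are
equivalent to the truth of $\Phi$.

To test them, we use the CSP oracle to choose a flat for one constraint after another. This yields a
solution $r$ with entries of absolute value at most $nw$, if there is any solution. For a universal
$x_j$ with $j>1$, we fix the differences of $x_1,\dots,x_{j-1}$ as in $r$ and ask whether $x_j$
can exceed their maximum by exactly $nw+1$. If not, this fibre is not $\Z$. If so, the cluster of $x_j$ contains no earlier
variable, and the fibre is $\Z$.
\end{proof}

\section{Languages with the Successor Relation}
\label{sect:succ}

We first give a family of hard languages and a consequence of not being positive. Neither
statement assumes that $\suc\in\cl$.

\begin{theorem}
\label{thm:hard}
Let $H$ be a finite set with $0\in H$, and let $e>\diam H$. If $\cl$ contains the sets
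$\Z\setminus H$ and $\{-e,0,e\}$, then $\Qcsp(\Gamma)$ is PSPACE-hard.
\end{theorem}

\begin{proof}
Let $N(x,y)$ stand for $y-x\notin H$. On the three points $t-e,t,t+e$, this relation is
disequality. We reduce from quantified $3$-SAT. The usual reduction from $3$-SAT to $3$-colourability
turns the clauses into a graph with a reference triangle $t,c_0,c_1$ and, for each propositional
variable, a vertex $x$ adjacent to $t$. A colouring of the triangle and of these vertices extends
to the whole graph exactly if it encodes a satisfying assignment.

Express the edges by $N$, and require $v-t\in\{-e,0,e\}$ for every vertex $v$. Quantify
$t,c_0,c_1$ existentially first, then the vertices $x$ in the order of the given prefix, and
finally all other vertices existentially. For a universal propositional variable use
$\forall u\exists x$ with a new variable $u$ and the constraint $N(u,x)$. The UP can exclude either
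value of $x$ by playing it. He cannot exclude both, since $\diam H<e$. So the two sentences are
equivalent.
\end{proof}

\begin{lemma}
\label{lem:nonpos}
If $R$ is not positive, then some sliding set of $R$ contains all large integers but is
different from $\Z$.
\end{lemma}

\begin{proof}
Suppose that there is no such set. Let $r\in R$ have the clusters $X_1,\dots,X_m$, from the
lowest to the highest. Let $s$ be any tuple with the same differences as $r$ inside each $X_i$. First make
the gaps of $r$ much longer than the diameter of $s$. Then, for $i=m,\dots,2$, slide
$X_i\cup\dots\cup X_m$ to the position that it has in $s$ relative to $X_{i-1}$. Before each slide, this
set lies far above all other variables, so its sliding set contains all nonnegative integers and
is therefore $\Z$. Hence $s\in R$. There are only finitely many possibilities for the clusters and
the differences inside them, so $R$ is a finite union of flats.
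\end{proof}

For the rest of this section $\suc\in\cl$. The analysis is organized by the sets in $\cl$. We say
that $\Gamma$ has a \emph{hole} if $\cl$ contains a cofinite set other than $\Z$, and a
\emph{choice} if $\cl$ contains a finite set with at least two elements.

\begin{lemma}
\label{lem:sets}
\begin{enumerate}
\item If $\cl$ contains a one-sided set, then it contains $\leq$, and $\Gamma$ has a choice.
\item If $\Gamma$ has a hole and a choice, then $\Qcsp(\Gamma)$ is PSPACE-hard.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We may assume that the set $S$ is bounded below. Let $g$ be the largest integer outside $S$. For
large $l$, the set $S\cap(S-1)\cap\dots\cap(S-l)$ consists of the integers greater than $g$. This
gives $\leq$, and $\leq$ gives $\{0,1\}$.

(2) Let $\Z\setminus H\in\cl$ with $H$ finite and $0\in H$. From any set of $\cl$ we may remove
any translate of $H$. We can thus remove the largest element of a finite set and nothing else,
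and so we obtain a set $\{0,d\}$ with $d>0$. Sums give the set of all multiples of $d$ in
$[-e,e]$, where $e$ is a multiple of $d$ with $e>2\diam H$. Every element $p$ of it other than
$-e,0,e$ lies between two of these three points and is at distance at least $e/2$ from one of the two.
Remove the translate of $H$ that has one end at $p$ and extends towards that point. Only
$\{-e,0,e\}$ remains, and Theorem~\ref{thm:hard} applies.
\end{proof}

\subsection{Languages without a Choice}
If $\Gamma$ has no choice then, by Lemma~\ref{lem:sets}(1), every set in $\cl$ with at least two
elements is cofinite.

\begin{lemma}
\label{lem:H1}
If $\Gamma$ has no choice, then every reduced relation of $\cl$ contains all spread tuples.
\end{lemma}

\begin{proof}
Let $r\in R\in\cl$ have at least two clusters. After the gaps have been widened, the sliding set of any
cluster has two elements, so it is cofinite and the cluster can be moved to the top. Consequently, the
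clusters of $r$ can be rearranged in any order without leaving $R$. It remains to show that every
reduced relation has some spread tuple.

Let $R$ be a counterexample of least arity. The arity is at least three. For any variable $v$, the
relation $\exists v R$ is reduced, so it has a tuple with all gaps very long. In an extension of this
tuple to $R$, the variable $v$ shares its cluster with exactly one other variable. Thus every variable
belongs to a pair that is the only non-singleton cluster of some tuple of $R$. Take two different
such pairs $\{x,y\}$ and $\{x',y'\}$, named so that $x=x'$ if they meet. Let $c$ and $c'$ be the values
of $x-y$ and $x'-y'$ in the corresponding tuples.

Give the variables distinct values of the form $3^iK$ with $K$ large, and slide $\{x,x'\}$. When
$x-y=c$, the only non-singleton cluster is $\{x,y\}$, because a sum of two powers of $3$ determines
its summands. By the first paragraph this tuple is in $R$. The same holds when $x'-y'=c'$, which
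happens for a different slide. Very long slides give spread tuples, which are not in $R$. So the
sliding set is a choice, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:H2}
If $\Gamma$ has no choice, then $\Gamma$ is guarded Horn or $I\in\cl$.
\end{lemma}

\begin{proof}
Condition (H1) holds by Lemma~\ref{lem:H1}. Suppose that (H2) fails for a reduced $R\in\cl$ and
variables $t,u$. Let $R_\delta$ be obtained by substituting $t+\delta$ for $u$. All $R_\delta$
are nonempty, and some of them are not reduced. By Lemma~\ref{lem:H1}, only finitely many are not
reduced.

\textit{(Case One)} Some $R_\delta$ entails an equation between $t$ and another variable $b$.
Project $R$ to $(t,u,b)$. Let $D$ be the finite nonempty set of differences $u-t$ for which the fibre is a
singleton; all other fibres are cofinite. Let $\delta_1=\min D$ and $\delta_2=\max D$, and let
$R_{\delta_i}$ entail $b=t+c_i$. Define $G(t,u,a)$ by
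\[
\exists b_1\exists b_2\,\bigl(R(t,u+\delta_1,b_1+c_1)\wedge R(t,u+\delta_2,b_2+c_2)\wedge
R(b_1,b_2+\delta_1,a+c_1)\bigr).
\]
If $u=t$, this holds exactly for $a=t$. If $u\neq t$, then $u-t+\delta_i\notin D$ for some $i$.
This $b_i$ can be chosen so that $b_2-b_1+\delta_1\notin D$, and hence the fibre of $G$ is
cofinite. In particular, $G$ is reduced and contains all spread tuples.

We finish with the formula
that Wrona~\cite{Wro21} uses for betweenness and cyclic order:
\[
\exists a\exists a'\,\bigl(G(t,u,a)\wedge G(t,u,a')\wedge G(a,a',z)\bigr).
\]
For $t=u$ it holds exactly if $z=u$. For $t\neq u$ it holds for every $z$, as $(a,a',z)$ can be
chosen spread. So it defines $I$.

\textit{(Case Two)} No $R_\delta$ entails an equation involving $t$ and another variable, but some
$R_\delta$ entails an equation between variables $a$ and $b$. Project $R$ to $(t,u,a,b)$. Let $D$
be the set of all $\delta$ for which $R_\delta$ determines $b-a$. Again let
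$\delta_1=\min D$ and $\delta_2=\max D$, and let $R_{\delta_i}$ entail $b=a+c_i$. By
Lemma~\ref{lem:H1}, $R_\delta$ contains all spread triples if $\delta\notin D$. If $\delta\in D$, it
contains all triples with the determined value of $b-a$ and with $a$ far from $t$. Put
\[
G(t,u,a,b)=\exists m\,\bigl(R(t,u+\delta_1,a,m+c_1)\wedge R(t,u+\delta_2,m,b+c_2)\bigr).
\]
Then $G$ entails $t=u\rightarrow a=b$. Let $a$ and $b$ be far from $t$ and $u$. Then $G$ holds if
$t=u$ and $a=b$. It also holds if $t\neq u$ and $a$ is far from $b$, because then at most one
of the conjuncts determines $m$.

Hence $G'(t,u,a,b)=\exists m\,(G(t,u,a,m)\wedge G(t,u,m,b))$ entails $t=u\rightarrow a=b$, and is
equivalent to this implication when $a$ and $b$ are far from $t$ and $u$. Finally,
\[
\exists a'\exists b'\,\bigl(G'(t,u,a',b')\wedge G'(a',b',a,b)\bigr)
\]
defines $t=u\rightarrow a=b$ exactly: take $a'$ far from $t,u,a,b$, and take $b'=a'$ if $t=u$ and
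$b'=a'+1$ otherwise. Identifying $a$ with $u$ gives $I$.
\end{proof}

\subsection{Languages with the Order}
Now suppose that $\cl$ contains $\leq$, and therefore all bounds. We say that $\Gamma$ has a
\emph{conditional upper bound} if some relation of $\cl$ has a fibre that is unbounded above and a
nonempty fibre that is bounded above. \emph{Conditional lower bounds} are defined dually. A
\emph{box} is a product of finite intervals.

\begin{lemma}
\label{lem:cond}
Let $\leq$ be in $\cl$. If $\Gamma$ has a conditional upper bound, then it is min-closed or has a
hole. Dually, if it has a conditional lower bound, then it is max-closed or has a hole.
\end{lemma}

\begin{proof}
\textit{(Part One)} We define the relation $t\geq y\vee t\geq z$. Let $R(\bar x,y)$ witness the conditional
upper bound. Call a box \emph{good} if it contains a tuple whose fibre is unbounded above. Start with a
box consisting of one tuple whose fibre is nonempty and bounded above. Move one face at a time
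outwards by one unit until the box becomes good.

The last two boxes differ in one face. If we measure this face
from a variable $p$ and all other faces from a variable $t$, we get a conjunction of bounds
$B(t,p,\bar x)$. It says that $\bar x-t$ lies in one of the two boxes when $p=t$, and in the other when
$p=t+1$. Put
\[
L(t,p,u)=(t\leq p\leq t+1)\wedge\exists\bar x\exists y\,
\bigl(B(t,p,\bar x)\wedge R(\bar x,y)\wedge u\leq y\bigr).
\]
There are $\varepsilon\in\{0,1\}$ and $c\in\Z$ such that $L(t,t+\varepsilon,u)$ always holds,
while $L(t,t+1-\varepsilon,u)$ is equivalent to $u\leq t+c$. Consider
\[
\exists p\,\bigl(L(t,p,y+c)\wedge L(p,t+1,z+c+\varepsilon)\bigr).
\]
For $p=t+\varepsilon$ the conjunction says $z\leq t$, and for $p=t+1-\varepsilon$ it says
$y\leq t$. So the formula defines $t\geq y\vee t\geq z$. Adding two bounds, we obtain
$t=\min(y,z)$.

\textit{(Part Two)} Suppose that $\Gamma$ is not min-closed. Take $S\in\Gamma$ and $r,s\in S$ such
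that $m=\min(r,s)\notin S$. Let $h$ be componentwise maximal such that $m\leq h\leq\max(r,s)$ and the
box with corners $m$ and $h$ is disjoint from $S$. There are coordinates $i,j$ with $h_i<r_i$ and
$h_j<s_j$, and $i\neq j$ because $h\geq m$. By maximality, the box meets $S$ as soon as $h_i$ or $h_j$
is increased by one.

Measure these two faces from $p$ and $p'$, and all other faces from $t$. Requiring that the
box meets $S$, we pp-define
\[
O(t,p,p')\ =\ \bigl(p,p'\in\{t,t+1\}\bigr)\wedge(p\neq t\vee p'\neq t).
\]
Now consider
\[
\exists v\,\bigl(O(\min(u,t),\min(u,t+1),v)\wedge v\leq t\bigr).
\]
If $u>t$, it holds with $v=t$. If $u\leq t$, both minima are $u$, which forces $v=u+1$, and the
formula holds exactly if $u<t$. It therefore defines $u\neq t$, and $\Gamma$ has a hole.
\end{proof}

For the remaining languages we construct a guarded definition. Let $R$ be a nonempty $k$-ary relation.
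Write $x\preceq y$ if $x-y$ is bounded above on $R$, and let $c_{xy}$ be its maximum in that case. Fix a
width $q$ of $R$ that is at least every $c_{xy}$. Let $\psi_R$ be the conjunction of
\begin{itemize}
\item the bounds $x\leq y+c_{xy}$ for $x\preceq y$, and
\item all clauses entailed by $R$ whose literals have the form $x\neq y+c$ with $x$ and $y$ comparable
and $|c|\leq kq$.
\end{itemize}
This is a finite guarded formula, and $R$ entails it. If a tuple satisfies $\psi_R$ and
$x\preceq y$, then the cluster of $x$ is not above the cluster of $y$.

\begin{lemma}
\label{lem:guarded}
Let $\leq$ be in $\cl$. If $\Gamma$ has no hole and no conditional upper or lower bound, then
$\Gamma$ is guarded.
\end{lemma}

\begin{proof}
The empty relation is guarded. We show that every nonempty $R\in\Gamma$ is defined by $\psi_R$.
Call a set $X$ of variables \emph{liftable} if, in some tuple of $R$, every variable of $X$ lies more
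than $q$ above every variable outside $X$.

\textit{(Part One)} We claim that if $X$ is liftable, then \emph{every} $r\in R$ stays in $R$
when $X$ is raised by a sufficiently large amount. We may assume that $X$ and its complement $Y$ are
nonempty. Let $\bar x$ and $\bar y$ list them. The relation
\[
R_1(\bar x,v)=\exists\bar y\,\Bigl(R\wedge\bigwedge_{y\in Y}y\leq v\Bigr)
\]
has a fibre that is unbounded below. As there is no conditional lower bound, its fibre over $r(\bar x)$ is
unbounded below as well. So some $r'\in R$ agrees with $r$ on $X$ and has $Y$ far below $X$.

Let $R_2(\bar y,v)$ say that there is a translate $\bar x$ of $r(\bar x)$, with all entries at
least $v$, that together with $\bar y$ satisfies $R$. Then $R_2\in\cl$, and its fibre over
$r'(\bar y)$ is unbounded above. Hence so is its fibre over $r(\bar y)$, and the claim follows.

If $X$ and $X'$ are liftable, raise $X$ by a large amount and then $X'$ by a much larger one. The
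result shows that $X\cup X'$ and $X\cap X'$ are liftable. If $x\not\preceq y$, then some tuple of $R$ has a
gap longer than $q$ with $x$ above it and $y$ below it, so some liftable set contains $x$ but not $y$.
Taking intersections over $y$ and then unions over $x$, we see that every set that is upward closed
for $\preceq$ is liftable.

\textit{(Part Two)} Let $s$ satisfy $\psi_R$. Join two variables if they are comparable and lie
in the same cluster of $s$, and call the connected components \emph{blocks}. Some $r\in R$ has the
same differences as $s$ on all joined pairs, since otherwise $\psi_R$ would contain a clause violated
by $s$. Thus $r$ and $s$ have the same differences inside every block.

Consider partitions of the variables into \emph{groups}, each a union of blocks from one cluster
of $s$. An \emph{arrangement} of such a partition is a tuple that has the differences of $s$ inside each
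group, and in which the groups follow one another with gaps longer than $q$, in an order refining the order of
the clusters of $s$. We prove that all arrangements lie in $R$. This suffices, because $s$ is an
arrangement of its own clusters.

First let the groups be the blocks. In each admissible order, every final segment is upward closed for
$\preceq$. Raising these segments one after another, starting from $r$, gives the arrangement by Part One and
Observation~\ref{obs:gaps}.

Next assume the assertion for a partition, and merge two groups $X,X'$ of the same cluster. Fix an admissible
order for the new partition. Add equations to $R$ that fix the differences inside all old groups.
Add bounds that keep the groups other than $X,X'$ in this order, on the correct side of both $X$ and
$X'$, and more than $q$ away from them and from each other. Project to one variable of $X$ and one
of $X'$. By assumption, the resulting set contains all integers of large absolute value, since $X$ and
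$X'$ may come in either order. As there is no hole, it is $\Z$. So $X$ and $X'$ can take the relative
position that they have in $s$, which completes the induction.
\end{proof}

\noindent
The lemmas combine as follows.

\begin{theorem}
\label{thm:succ}
If $\suc\in\cl$, then $\Gamma$ belongs to one of the five classes or $\Qcsp(\Gamma)$ is
PSPACE-hard.
\end{theorem}

\begin{proof}
If $\Gamma$ has no choice, apply Lemma~\ref{lem:H2} and Theorem~\ref{thm:ZMW}. If it has a choice
and a hole, apply Lemma~\ref{lem:sets}(2). So assume that it has no hole. If $\cl$ contains no
one-sided set, then every infinite sliding set is $\Z$, and $\Gamma$ is positive by
Lemma~\ref{lem:nonpos}. Otherwise $\leq$ is in $\cl$. By Lemmas~\ref{lem:cond}
and~\ref{lem:guarded}, $\Gamma$ is then min-closed, max-closed or guarded.
\end{proof}

\section{Languages Preserved by $-$}
\label{sect:minus}

A metric language that does not define $\suc$ turns out to be preserved by $x\mapsto-x$. It can
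fix the differences in a tuple only up to a reflection, but this is enough.

\begin{theorem}
\label{thm:minus}
Let $\Gamma$ be metric with $\suc\notin\cl$. Then $\Csp(\Gamma)$ is NP-hard. If $\Gamma$ is not
positive, then $\Qcsp(\Gamma)$ is PSPACE-hard.
\end{theorem}

\begin{proof}
Call a pair $(t,t')$ with $|t-t'|=1$ a \emph{frame}, and put $t[c]=t+c(t'-t)$. The formula
$\Dist_1(x,y)\wedge\Dist_1(y,z)\wedge\Dist_2(x,z)$ says that $x,y,z$ are consecutive. Chains of
such formulas pp-define $t[c]$ from $t$ and $t'$. In particular, all $\Dist_k$ are in $\cl$, and
$\Csp(\Gamma)$ is NP-hard by Observation~\ref{obs:col}. If $r\in R\in\cl$ and $-r\notin R$, then
$R(t[r_1],\dots,t[r_k])$ would define $t'=t+1$. Hence all relations of $\cl$ are preserved by $-$.

Let $R\in\Gamma$ not be positive. Take a tuple $r$ and a set $X$ that give the sliding set of
Lemma~\ref{lem:nonpos}. Define a relation $F$ between frames $(t,t')$ and $(u,u')$ by substituting
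in $R$ the term $u[r(x)]$ for each $x\in X$ and $t[r(x)]$ for each $x\notin X$. Let
\[
S_+=\{d\mid F(0,1,d,d+1)\},\qquad S_-=\{d\mid F(0,1,d,d-1)\}.
\]
Then $S_+$ is the sliding set, so it contains all large integers and is not $\Z$. We may assume that
$S_-\neq\Z$ too: otherwise conjoin $F(t,t',u,u[-1])$, which makes both sets equal to $S_+$.
Choose $a\notin S_+$ and $b\notin S_-$, and put
\[
N(t,u)=\exists t'\exists u'\,\bigl(F(t[a],t[a+1],u,u')\wedge F(t[b],t[b+1],u,u')\bigr).
\]
This relation holds whenever $u-t$ is large and positive. By symmetry it is cofinite. It fails for $t=u$:
by symmetry we may take $t'=t+1$, and then the first conjunct excludes $u'=u+1$ while the second excludes
$u'=u-1$. Finally, for every even $e>0$, the set $\{-e,0,e\}$ is the sum of two copies of
$\Dist_{e/2}$. So Theorem~\ref{thm:hard} applies.
\end{proof}

\section{Classification}
\label{sect:class}

\begin{theorem}
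\label{thm:main}
Let $\Gamma$ be a metric discrete temporal language.
\begin{enumerate}
\item If $\Gamma$ is min-closed, max-closed or guarded Horn, then $\Qcsp(\Gamma)$ is in P.
\item If $\Gamma$ is positive or guarded, then $\Qcsp(\Gamma)$ and $\Csp(\Gamma)$ are both in
P or both NP-complete.
\item In all other cases $\Qcsp(\Gamma)$ is PSPACE-complete.
\end{enumerate}
Given first-order definitions of the relations of $\Gamma$, it is decidable to which of the five
classes $\Gamma$ belongs.
\end{theorem}

\begin{proof}
Item (1) follows from Propositions~\ref{prop:min} and~\ref{prop:horn}, applied to
$\Gamma\cup\{\suc\}$, and from Theorem~\ref{thm:BMM}, since $\leq$ is min-closed and max-closed. In
item (2), Propositions~\ref{prop:guarded} and~\ref{prop:pos}, applied to $\Gamma\cup\{\suc\}$, give membership
in NP. If $\suc\in\cl$, they also reduce $\Qcsp(\Gamma)$ to $\Csp(\Gamma)$, and
Theorem~\ref{thm:BMM} applies. If $\suc\notin\cl$, then $\Csp(\Gamma)$ is NP-hard by
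Theorem~\ref{thm:minus}. Item (3) follows from Theorems~\ref{thm:succ} and~\ref{thm:minus}.

We turn to decidability. Being min-closed, max-closed or guarded Horn can be expressed in Presburger
arithmetic; in the last case the constants of a minor are quantified variables. A relation is positive if and only if it
contains, with each tuple, the flat that fixes the differences inside its clusters, and there are
finitely many such flats to check.

Finally, a nonempty relation $R$ is guarded if and only if $\psi_R$ defines it. Indeed, let $\gamma$
be a guarded definition of $R$ and let $s$ satisfy $\psi_R$. Widen the gaps between the clusters of $s$
beyond all constants of $\gamma$. The bounds of $\psi_R$ remain true, and they imply those of $\gamma$.
If a clause of $\gamma$ were false, each of its literals would have its two variables in one cluster.
The clause would then belong to $\psi_R$ and be false in $s$. So the widened tuple is in $R$, and hence so
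is $s$.
\end{proof}

With terms in the instances, no hypothesis on the language is needed.

\begin{theorem}
\label{thm:binary}
Let $\Gamma$ be any discrete temporal language. If $\Gamma$ belongs to one of the five classes, then
$\Qcsp^+(\Gamma)$ is in NP and is polynomial-time Turing equivalent to $\Csp^+(\Gamma)$. Otherwise
$\Qcsp^+(\Gamma)$ is PSPACE-complete.
\end{theorem}

\begin{proof}
Adding $\suc$ changes neither the two problems nor membership in the classes. Hardness is then
Theorem~\ref{thm:succ}. The upper bounds are those of Section~\ref{sect:five}, except that
Proposition~\ref{prop:min} uses $\leq$ in its queries.

So let $\Gamma$ be min-closed; the other case is
dual. Every set $S\in\cl$ is an interval: if $a<c<b$ and $a,b\in S$, then $(0,c)$ is the minimum
of $(0,b)$ and $(c-a,c)$. Thus $\Gamma$ has no hole. If $\cl$ contains a one-sided set, then it contains
$\leq$. If not, then $\Gamma$ is positive by Lemma~\ref{lem:nonpos}, and Proposition~\ref{prop:pos}
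applies.
\end{proof}

For example, the max-atom problem~\cite{BNR08}, which is $\Csp^+$ of $x\leq\max(y,z)$, does not become
harder when arbitrary quantifier alternation is allowed.

We end by showing that Theorem~\ref{thm:main} needs its hypothesis. The relation below is a variant
of an example over dense time that~\cite{RSW24} attributes to Zhuk. It is preserved by
$x\mapsto2x$, so it does not form a metric language.

\begin{proposition}
\label{prop:conp}
Let $J(t,u,a,b)$ be the relation $\max(t,u)<\min(a,b)\wedge(t=u\rightarrow a<b)$ on $\Z$. Then
$\Qcsp(\{J\})$ is coNP-complete.
\end{proposition}

\begin{proof}
The formula $\exists t\,J(t,t,a,b)$ defines $a<b$. Given propositional clauses $C_1,\dots,C_m$ over
$y_1,\dots,y_l$, take the prefix
$\exists t_0\exists t_1\forall u_1\cdots\forall u_l\exists c_0\cdots\exists c_m$. Impose $t_0<t_1$ and
$c_m<c_0$, and impose $J(t_\varepsilon,u_i,c_{j-1},c_j)$ whenever $y_i=\varepsilon$ satisfies $C_j$. The UP
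wins exactly if he can close the cycle on $c_0,\dots,c_m$, that is, if the clauses are satisfiable.
This proves hardness.

For membership, first eliminate equality constraints as in Proposition~\ref{prop:horn}. A
\emph{plan} assigns to some universal variables an earlier variable that they copy. It partitions the
variables into classes. Its \emph{digraph} has the classes as vertices. Its edges are the strict
inequalities that the constraints demand when exactly the variables in each class are equal. A plan is
\emph{bad} if its digraph has a cycle, or a directed path in either direction between an unassigned
universal variable and an earlier variable. A bad plan can be verified in polynomial time and lets the UP
win. We show that the EP wins if there is none.

Let $u$ be the last variable assigned by a plan, and consider the digraph of the plan without this assignment.
There $u$ is a class of its own. Let $A$ and $B$ be the sets of classes strictly above and strictly below $u$.
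They are disjoint and contain no variable earlier than $u$. Assigning $u$ merges it with an earlier
class and adds edges only inside $A$. Afterwards, no edge leaves $A$ and no edge enters $B$. So
reachability among the variables earlier than $u$ is unchanged. By induction, reachability among the first
$j$ variables depends only on the part of the plan that concerns them.

The EP always plays a value not used before, so the moves of the UP determine a plan step by step. After $j$ of the
$n$ moves, she maintains that any two played classes joined by a directed path are in the right order and at
least $(n+2)^{n-j}$ apart. A move of the UP preserves this, since he either joins an old class or
opens one that is incomparable with all played classes. For a move of her own, the invariant leaves at least $n+1$ suitable
values, and one of them is new. At the end all constraints hold.
\end{proof}

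\end{document}
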